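\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Tp}{T_{\mathtt{proj}}}
\newcommand{\Ts}{T_{\mathtt{sep}}}
\DeclareMathOperator{\tr}{tr}

\title{Newton Steps with the Minimax Leading Constant\\ for Efficient Online Exp-Concave Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $\alpha$-exp-concave losses with gradients of norm at most $G$ on a convex subset of the unit ball of $\reals^d$, the Online Newton Step (ONS) guarantees a regret of order $d(\alpha^{-1}+G)\ln T$. The quasi-Newton method of Mhammedi and Gatmiry and its successors have lowered the cost of this guarantee to $O(d^2)$ operations and one Euclidean projection per round. In all of their bounds, however, the coefficient of $\ln T$ exceeds the minimax value $d/(2\alpha)$, by a factor that is unbounded in $\alpha G$. We close this gap. We give a deterministic algorithm that uses $O(d^2)$ memory, spends $O(d^2)$ operations and one Euclidean projection in every round, and has regret at most
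\[
\frac{d}{2\alpha}\ln\Big(1+\frac{\alpha^2G^2T}{d^2}\Big)+O\big(d(\alpha^{-1}+G)\big).
\]
The coefficient of $\ln T$ is optimal on every convex body. On the ball with $\alpha G\le 1$, the bound is within an additive $O(d/\alpha)$ of the minimax regret for all $d$ and $T$. With a different tuning, $G$ enters only through a squared logarithm. We obtain the same leading term with a separation oracle in place of projections, and the set need not be centrally symmetric. The algorithm takes Newton steps with a curvature that is valid only inside a trust region. It sets aside a small part of this curvature, which both defines the region and pays for moving it.
\end{abstract}

\section{Introduction}
Online eXp-concave Optimization (OXO) is a repeated game on a compact convex set $\cC\subset\reals^d$. In round $t$ the learner plays $u_t\in\cC$. An adversary then picks an $\alpha$-exp-concave loss $f_t\colon\cC\to\reals$, and the learner sees a subgradient $\zeta_t\in\partial f_t(u_t)$. The learner wants to control the regret
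\[
\Reg_T:=\sum_{t=1}^T f_t(u_t)-\inf_{u\in\cC}\sum_{t=1}^T f_t(u).
\]
Least-squares regression, logistic regression and portfolio selection all fit this model. We scale the problem so that $\cC$ lies in the unit ball and $\|\zeta_t\|\le1$. For radius $R$ and gradient bound $G$, one replaces $\alpha$ by $\alpha GR$ and multiplies the regret by $GR$.

The standard efficient method is the Online Newton Step (ONS) \cite{HAK07}, whose cost is dominated by Mahalanobis projections. Mhammedi and Gatmiry \cite[Theorem 9]{MG23} showed how to avoid them. Their algorithm, OQNS, has regret $O(d(\alpha^{-1}+1)\ln(dT))$ and uses $\widetilde O(d^2T+d^\omega\sqrt T)$ operations, where $\omega$ is the matrix multiplication exponent. It also needs one Euclidean projection per round or, if $\cC$ is centrally symmetric, logarithmically many separation queries. LightONS \cite{WZZ26} and Normalized ONS \cite{BZZ26} have since improved both the running time and the coefficient of $\ln T$; see Table~\ref{tab}.

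The best of these coefficients is $d/(2\beta_*)$, where $\beta_*=1-\frac{\ln(1+2\alpha)}{2\alpha}<\min\{\alpha,1\}$. The minimax coefficient is $d/(2\alpha)$. The ratio of the two is about $1.63$ at $\alpha=1/2$, and it grows linearly in $\alpha$. The gap has the same source in all of these methods. Exp-concavity bounds the regret of a round by a logarithm, and they bound this logarithm by a quadratic that must be valid on the whole of $\cC$. We ask whether the gap can be closed with the time and memory of a single Newton update.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Algorithm & Coefficient of $\ln T$ & Worst-case time per round\\
\midrule
OQNS \cite{MG23} & $O(d(\alpha^{-1}+1))$ & $\Tp+O(d^2\ln(dT)+d^\omega)$\\
LightONS \cite{WZZ26} & $d\max\{\alpha^{-1},2\}$ & $\Tp+O(d^\omega\ln T)$\\
Normalized ONS \cite{BZZ26} & $d/(2\beta_*)$ & $\Tp+O(d^2)$\\
This paper (Theorem~\ref{thm:main}) & $d/(2\alpha)$ & $\Tp+O(d^2)$\\
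\midrule
Lower bound (Proposition~\ref{prop:lower}) & $d/(2\alpha)$ & unrestricted\\
\bottomrule
\end{tabular}
\caption{Guarantees for gradients of norm at most $1$ on a subset of the unit ball. Here $\Tp$ is the cost of a Euclidean projection.}
\label{tab}
\end{table}

\paragraph{Contributions.}
We show that it can. Our main result, Theorem~\ref{thm:main}, gives a deterministic algorithm with
\[
\Reg_T\le\frac{d}{2\alpha}\ln\Big(1+\frac{\alpha^2T}{d^2}\Big)+120\,d\max\{\alpha^{-1},2\}\qquad\text{for all }T\ge1.
\]
It stores $O(d^2)$ numbers, and each round takes $O(d^2)$ operations and one Euclidean projection. The coefficient of $\ln T$ cannot be improved on any convex body, even with unlimited computation. On the ball with $\alpha\le1$, the whole bound is optimal up to an additive $O(d/\alpha)$.

A second tuning replaces the last term by $O(\alpha^{-1}d^2\ln^2(2+\alpha))$, which is better when the unscaled gradients are very large. We also obtain the leading term $\frac{d}{2\alpha}\ln T$ from a separation oracle, without the central symmetry assumed in \cite{MG23}. As an application, for portfolio selection with $n$ assets and bounded price ratios, we attain the regret $\frac{n-1}{2}\ln T+O(1)$ of universal portfolios with $O(n^2)$ operations per round.

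\paragraph{Related Works.}
The value of the minimax coefficient is not our contribution. A cost of $\frac12\ln T$ per parameter is classical in universal coding \cite{Ris84,CB90} and in portfolio selection \cite{CO96,OC98}, and our lower bound is the usual argument from that literature. For portfolios it is attained by continuous exponential weights. For general exp-concave losses, that method has regret about $\frac d\alpha\ln T$ with no bound on the gradients \cite{HAK07}. Its standard implementation keeps all past losses and samples from a log-concave density \cite{KV02}. Our contribution is to reach the exact coefficient at the cost of ONS.

Our resets are closest in spirit to the restarts of two portfolio algorithms. Ada-BARRONS \cite{LWZ18} restarts with a smaller curvature when its quadratic bound fails at the regularized leader. BISONS \cite{ZAK22} restarts once an epoch has earned enough negative regret. These works, and the recent preprint \cite{Port26}, address the order of the regret when the gradients are unbounded. A restart from scratch would be too costly for an exact constant, so our reset only divides two matrices by four.

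We borrow several other tools. Constraints are handled by the gradient corrections of \cite{CO18,Cut20}, their gauge version \cite{Mha22}, which is also used in \cite{MG23,Mha25}, and the normalization of \cite{BZZ26}. Gradient clipping is a common device; see \cite{Cut19}. Potentials built from fractional powers of a covariance matrix appear in \cite{CVA20}.

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:core} solves an unconstrained problem with logarithmic surrogate losses. Section~\ref{sec:main} derives the main theorem, the lower bound and the application, and Section~\ref{sec:disc} discusses what remains open. The appendices contain all proofs omitted from the main text.

\section{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean norm, $\cB(r)$ for the centered ball of radius $r$, and $\|x\|_A=\sqrt{x^\top Ax}$. We set $[T]=\{1,\dots,T\}$, $[a]_+=\max\{a,0\}$ and $\ln_+a=[\ln a]_+$. The notation $O(\cdot)$ hides only absolute constants, except that an additive $O(1)$ next to $\ln T$ means a term independent of $T$. Running times count exact arithmetic operations, comparisons and square roots.

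\begin{definition}[Oracles]
A \emph{projection oracle} maps $x\in\reals^d$ to the nearest point $\Pi_{\cC}(x)$ of $\cC$. A \emph{separation oracle} decides whether $x\in\cC$ and, if not, returns $\nu$ with $\ip{\nu}{x}>\ip{\nu}{u}$ for all $u\in\cC$. Their costs per call are $\Tp\ge d$ and $\Ts\ge d$.
\end{definition}

\begin{definition}
For $\alpha>0$, we call $f\colon\cC\to\reals$ \emph{$\alpha$-exp-concave} when $e^{-\alpha f}$ is concave.
\end{definition}

Let $f$ be $\alpha$-exp-concave, let $w,u\in\cC$, and let $\zeta\in\partial f(w)$. Concavity and the subgradient inequality at $w+\theta(u-w)$ give $1-\theta+\theta e^{\alpha(f(w)-f(u))}\le e^{\alpha\theta\ip{\zeta}{w-u}}$ for $\theta\in(0,1]$. Letting $\theta\downarrow0$ yields the familiar inequality
\begin{equation}\label{eq:expconc}
0<e^{\alpha(f(w)-f(u))}\le1+\alpha\ip{\zeta}{w-u}.
\end{equation}

\section{Efficient Online Exp-Concave Optimization Without Constraints}\label{sec:core}
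Inequality \eqref{eq:expconc} suggests the following game. In round $t$ the learner outputs any $x_t\in\reals^d$ and receives a vector $h_t\in\reals^d$. Its \emph{surrogate regret} against $u$ is $\sum_{t=1}^T\ln(1+\ip{h_t}{x_t-u})$. Algorithm~\ref{alg:core} plays this game, and it is the subroutine of our final algorithm. Throughout this section we fix a horizon $T$ and a comparator $u$, neither of which is known to the algorithm.

\begin{assumption}\label{ass:core}
We have $\|u\|\le1$. For some $B,L>0$ and all $t\in[T]$, we have $\|h_t\|\le B$ and $-1<\ip{h_t}{x_t-u}\le L$.
\end{assumption}

The starting point is the inequality
\[
\ln(1+r)\le r-\frac{r^2}{2(1+\delta)}\qquad\text{for }-1<r\le\delta,\quad \delta\ge0.
\]
Running ONS with $\delta=L$ costs about $(1+L)\frac d2\ln T$. To reach $\frac d2\ln T$ we let $\delta=\delta_t$ tend to zero, and we accept that the quadratic bound then holds only in a trust region.

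We split the curvature $1/(1+\delta_t)$ into two parts. The larger part $\beta_t$ drives the Newton step. The smaller part $\mu_t$ goes into a quadratic function $R_t$, which we call the \emph{reserve}. The trust region is a sublevel set of $R_t$, and its width in the direction $h_t$ determines $\delta_t$. When the reserve becomes large at the iterate, the algorithm \emph{resets}: it recenters the reserve and divides both of its matrices by four.

\begin{algorithm}[t]
\caption{Newton Steps with a Curvature Reserve.}\label{alg:core}
\begin{algorithmic}[1]
\REQUIRE Parameters $L>0$ and $K\ge1$.
\STATE Set $\rho=\sqrt{120Kd}$, $x_1=0$, $A_1=M_1=Kd\,I$, and $R_1(y)=Kd\|y\|^2$.
\FOR{$t=1,2,\dots$}
\STATE Output $x_t$ and receive $h_t$.
\STATE Set $W_t=4\rho\|h_t\|_{M_t^{-1}}$ and $\delta_t=\min\{K,W_t\}$.
\STATE If $K<\min\{L,W_t\}$, set $g_t=(K/W_t)h_t$ and call the round \emph{clipped}. Otherwise set $g_t=h_t$.
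\STATE Set $\beta_t=\frac1{1+2\delta_t}$ and $\mu_t=\frac1{1+\delta_t}-\beta_t$.
\STATE Set $A_t^+=A_t+\beta_tg_tg_t^\top$ and $x_{t+1}=x_t-(A_t^+)^{-1}g_t$.
\STATE Set $M_t^+=M_t+\mu_tg_tg_t^\top$ and $R_t^+(y)=R_t(y)+\mu_t\ip{g_t}{x_t-y}^2$.
\IF{$R_t^+(x_{t+1})\le\rho^2$}
\STATE Set $A_{t+1}=A_t^+$, $M_{t+1}=M_t^+$, and $R_{t+1}=R_t^+$.
\ELSE
\STATE \emph{Reset:} set $A_{t+1}=A_t^+/4$, $M_{t+1}=M_t^+/4$, and $R_{t+1}(y)=\|y-x_{t+1}\|^2_{M_{t+1}}$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Efficient Computation of the Iterates}
The function $R_t$ is a nonnegative quadratic polynomial with quadratic part $y^\top M_ty$. We store its coefficients together with $A_t^{-1}$ and $M_t^{-1}$. The matrices change only by rank-one updates and by scalar multiplication. By the Sherman--Morrison formula, every round therefore takes $O(d^2)$ operations, including the rounds with a reset.

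We can write $R_t(y)=\|y-c\|_{M_t}^2+c_0$ for some $c\in\reals^d$ and $c_0\ge0$. Hence
\begin{equation}\label{eq:tri}
\big|\sqrt{R_t(y)}-\sqrt{R_t(z)}\big|\le\|y-z\|_{M_t}\le\sqrt{R_t(y)}+\sqrt{R_t(z)}\qquad\text{for all }y,z\in\reals^d,
\end{equation}
and the same holds for $R_t^+$ and $M_t^+$. The trust regions before and after the step are
\[
U_t:=\{y:R_t(y)\le9\rho^2\},\qquad U_t^+:=\{y:R_t^+(y)\le9\rho^2\}\subseteq U_t.
\]
The iterates stay well inside them. This lemma and the other results of this section are proved in Appendix~\ref{app:core}.

\begin{lemma}[Stability]\label{lem:stab}
For all $t$, we have $0\prec M_t\preceq A_t$ and $M_t^+\preceq A_t^+$. Moreover, $R_t(x_t)\le\rho^2$ and $R_t^+(x_{t+1})\le9\rho^2/4$.
\end{lemma}

\subsection{Regret Guarantee}
Let $q_t:=g_t^\top(A_t^+)^{-1}g_t$, and define
\[
P_t(y):=\tfrac12\|y-x_t\|_{A_t}^2+\tfrac12R_t(y),\qquad
P_t^+(y):=\tfrac12\|y-x_{t+1}\|_{A_t^+}^2+\tfrac12R_t^+(y).
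\]
The usual analysis of ONS would track $P_t(u)$. This fails here, because $u$ may lie far outside $U_t$. We track instead the tangent planes of $P_t$ at points of the trust region, evaluated at $u$:
\[
V_t:=\max_{y\in U_t}\big\{P_t(y)+\ip{\nabla P_t(y)}{u-y}\big\}.
\]
Define $V_t^+$ in the same way from $P_t^+$ and $U_t^+$. The analysis has two parts.

\paragraph{Point I: The potential pays for the steps and gains from the resets.}
The one-step inequality of ONS holds for $V_t$ with the logarithm itself on the left, wherever $u$ lies.

\begin{lemma}[Newton step]\label{lem:step}
Under Assumption~\ref{ass:core}, we have $V_1\le Kd$ and $V_{T+1}\ge0$, and for all $t\in[T]$,
\[
\ln(1+\ip{g_t}{x_t-u})\le V_t-V_t^++q_t/2.
\]
\end{lemma}

\begin{lemma}[Reset]\label{lem:reset}
If round $t$ ends with a reset, then $V_{t+1}\le V_t^+-20Kd$. Otherwise $V_{t+1}=V_t^+$.
\end{lemma}

Let $k$ be the number of resets in the first $T$ rounds. Since $q_t/2=\beta_tq_t/2+\delta_t\beta_tq_t$, the two lemmas give
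\begin{equation}\label{eq:decomp}
\sum_{t=1}^T\ln(1+\ip{h_t}{x_t-u})\le Kd-20Kdk+\frac12\sum_{t=1}^T\beta_tq_t+\sum_{t=1}^Te_t,
\end{equation}
where
\[
e_t:=\delta_t\beta_tq_t+\ln(1+\ip{h_t}{x_t-u})-\ln(1+\ip{g_t}{x_t-u}).
\]
The sum $\frac12\sum_t\beta_tq_t$ telescopes to a log-determinant with the desired coefficient $\frac12$.

\paragraph{Point II: The remaining cost does not grow with the horizon.}
The term $e_t$ is the price of clipping and of using a curvature below one. Its sum is controlled by the following dichotomy. If $q_t$ is large relative to $\delta_t^4$, then $A_t$ grows in directions where it is still small. Otherwise $\delta_t$ is relatively large, and $M_t$ grows in directions where it is still small. Between two resets, each can happen only to a bounded extent.

\begin{lemma}[Excess cost]\label{lem:excess}
If Assumption~\ref{ass:core} holds and $K\ge\min\{L,10^5d\ln(1+L)\}$, then
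\[
\sum_{t=1}^Te_t\le Kd\,\big(118+26\ln_+(B/K)+13k\ln4\big).
\]
\end{lemma}

Each reset therefore costs less than the $20Kd$ that it earns in \eqref{eq:decomp}, and we need no bound on $k$.

\begin{theorem}[Surrogate regret of Algorithm~\ref{alg:core}]\label{thm:core}
Suppose that Assumption~\ref{ass:core} holds, that $K\ge1$, and that $K\ge\min\{L,10^5d\ln(1+L)\}$. Then
\[
\sum_{t=1}^T\ln(1+\ip{h_t}{x_t-u})\le\frac12\ln\det\Big(I+\frac1{Kd}\sum_{t=1}^Th_th_t^\top\Big)+Kd\,\Big(120+26\ln_+\frac BK\Big).
\]
Algorithm~\ref{alg:core} stores $O(d^2)$ numbers and performs $O(d^2)$ operations in every round.
\end{theorem}

\section{Online Exp-Concave Optimization Over General Sets}\label{sec:main}
We now return to the constrained problem. The logarithm is increasing, so any reduction that increases the linearized regret of each round also preserves the bound \eqref{eq:expconc}. This is why the constraints cost nothing in the leading term.

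\subsection{Efficient Online Exp-Concave Optimization via Reduction to the Unconstrained Case}

\begin{assumption}\label{ass:loss}
The set $\cC\subseteq\cB(1)$ is nonempty, closed and convex. The losses are $\alpha$-exp-concave for a known $\alpha>0$, and the observed subgradients satisfy $\|\zeta_t\|\le1$.
\end{assumption}

With a separation oracle we also need an interior point.

\begin{assumption}\label{ass:set}
For known $1\le\chi\le\kappa$, we have $\cB(1/\kappa)\subseteq\cC$ and $-\cC\subseteq\chi\,\cC$.
\end{assumption}

The second inclusion always holds with $\chi=\kappa$. The centrally symmetric setting of \cite{MG23} corresponds to $\chi=1$ and $\kappa=\sqrt d$.

Algorithm~\ref{alg:red} has two modes. In \emph{projection mode}, we set $D=2$ and $\cC'=\cC$. In \emph{separation mode}, the horizon is known, and we set $\varepsilon=1/(T+1)$, $D=1+\chi$ and $\cC'=(1-\varepsilon)\cC$.

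\begin{algorithm}[t]
\caption{A Reduction to the Unconstrained Problem.}\label{alg:red}
\begin{algorithmic}[1]
\REQUIRE A mode, and an instance $\mathcal A$ of Algorithm~\ref{alg:core} with $L=\alpha D$ and $K\ge1$.
\FOR{$t=1,2,\dots$}
\STATE Get $x_t$ from $\mathcal A$ and call the oracle at $x_t$.
\IF{$x_t\in\cC$}
\STATE Play $u_t=x_t$, observe $\zeta_t$, and set $v_t=\zeta_t$.
\ELSIF{in projection mode}
\STATE Play $u_t=\Pi_{\cC}(x_t)$ and observe $\zeta_t$.
\STATE Set $\nu_t=(x_t-u_t)/\|x_t-u_t\|$ and $v_t=\zeta_t+[-\ip{\zeta_t}{\nu_t}]_+\nu_t$.
\ELSE
\STATE Bisect the segment from $0$ to $\min\{1,2/\|x_t\|\}\,x_t$ to find $u_t\in\cC$ and $p_t\notin\cC$ with $\|p_t-u_t\|\le\varepsilon/\kappa$.
\STATE Let $\nu_t$ be the output of the separation oracle at $p_t$, scaled so that $\ip{\nu_t}{u_t}=1$.
\STATE Play $u_t$, observe $\zeta_t$, and set $v_t=\zeta_t+[-\ip{\zeta_t}{u_t}]_+\nu_t$.
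\ENDIF
\STATE Set $\sigma_t=\ip{v_t}{x_t-u_t}$ and send $h_t=\frac{\alpha D}{D+\sigma_t}v_t$ to $\mathcal A$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In projection mode, the next lemma is \cite[Lemma 1]{BZZ26}. We prove both modes together.

\begin{lemma}\label{lem:red}
Suppose that Assumption~\ref{ass:loss} holds, and also Assumption~\ref{ass:set} in separation mode. Then $\|h_t\|\le\alpha$ in projection mode and $\|h_t\|\le3\alpha\kappa$ in separation mode. In both modes,
\[
\alpha\ip{\zeta_t}{u_t-u}\le\ip{h_t}{x_t-u}\le\alpha D\qquad\text{for all }u\in\cC'.
\]
\end{lemma}

\begin{proof}
Fix $u\in\cC'$. We first bound $\|v_t\|$ and show that
\begin{equation}\label{eq:v}
\sigma_t\ge0\qquad\text{and}\qquad\ip{\zeta_t}{u_t-u}\le\ip{v_t}{u_t-u}\le D.
\end{equation}
If $x_t\in\cC$, then $\|v_t\|\le1$, and \eqref{eq:v} holds because $D\ge2$. Assume from now on that $x_t\notin\cC$.

\emph{Projection mode.} The vector $v_t$ is either $\zeta_t$ or its component orthogonal to $\nu_t$. Thus $\|v_t\|\le1$ and $\ip{v_t}{u_t-u}\le2$. Also $\ip{v_t}{\nu_t}\ge0$, which gives $\sigma_t\ge0$. The remaining inequality follows from $\ip{\nu_t}{u_t-u}\ge0$, the optimality condition of the projection.

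\emph{Separation mode.} The far end of the bisected segment is outside $\cC$, so the bisection is well defined. Since $\|p_t\|>1/\kappa$, we have $u_t=\theta p_t$ with $1-\varepsilon\le\theta<1$. The oracle's output has a positive inner product with $p_t$ because $0\in\cC$, so it is scaled by a positive factor. Therefore
\[
\ip{\nu_t}{w}\le(1-\varepsilon)\ip{\nu_t}{p_t}\le1\qquad\text{for all }w\in\cC'.
\]
The set $\cC'$ contains $\cB(1/(2\kappa))$ and $-u/\chi$. Hence $\|\nu_t\|\le2\kappa$, $\|v_t\|\le3\kappa$, and $-\ip{\nu_t}{u}\le\chi$. Next, $\ip{v_t}{u_t}=[\ip{\zeta_t}{u_t}]_+$ and $x_t-u_t$ is a positive multiple of $u_t$, so $\sigma_t\ge0$. The lower bound in \eqref{eq:v} follows from $\ip{\nu_t}{u_t-u}\ge0$. For the upper bound,
\[
\ip{v_t}{u_t-u}=[\ip{\zeta_t}{u_t}]_+-\ip{\zeta_t}{u}-[-\ip{\zeta_t}{u_t}]_+\ip{\nu_t}{u}\le1+\chi|\ip{\zeta_t}{u_t}|\le D.
\]

In both modes we now have $\|h_t\|\le\alpha\|v_t\|$, and
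\[
\frac1\alpha\ip{h_t}{x_t-u}=\frac{D}{D+\sigma_t}\ip{v_t}{u_t-u}+\frac{\sigma_t}{D+\sigma_t}D
\]
is a convex combination of two numbers in $[\ip{\zeta_t}{u_t-u},D]$.
\end{proof}

We consider two tunings of the subroutine:
\[
K_1:=\max\{1,L\}\qquad\text{and}\qquad K_2:=10^5d\ln(2+L),\qquad\text{where }L=\alpha D.
\]

\begin{theorem}[Main result]\label{thm:main}
Under Assumption~\ref{ass:loss}, Algorithm~\ref{alg:red} stores $O(d^2)$ numbers and satisfies
\[
\Reg_T\le\frac d{2\alpha}\ln\Big(1+\frac{\alpha^2T}{d^2}\Big)+E,
\]
where $E$ does not depend on $T$ and is given as follows.
\begin{enumerate}
\item[(a)] In projection mode, every round costs $\Tp+O(d^2)$, the bound holds for all $T$ simultaneously, and
\[
E=120\,d\max\{\alpha^{-1},2\}\ \text{ if }K=K_1,\qquad
E=O\big(\alpha^{-1}d^2\ln^2(2+\alpha)\big)\ \text{ if }K=K_2.
\]
\item[(b)] In separation mode, under Assumption~\ref{ass:set}, every round costs $O(\Ts\ln(2\kappa T)+d^2)$, and
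\[
E=O\big(d(\alpha^{-1}+\chi)\ln(2\kappa)\big)\ \text{ if }K=K_1,\qquad
E=O\big(\alpha^{-1}d^2\ln^2((2+\alpha)\kappa)\big)\ \text{ if }K=K_2.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $B=\alpha$ in case (a) and $B=3\alpha\kappa$ in case (b), and fix $u\in\cC'$. By \eqref{eq:expconc} and Lemma~\ref{lem:red}, Assumption~\ref{ass:core} holds and $\alpha(f_t(u_t)-f_t(u))\le\ln(1+\ip{h_t}{x_t-u})$. Both tunings satisfy the conditions of Theorem~\ref{thm:core}. Bounding the determinant there by the AM--GM inequality and using $K\ge1$, we get
\begin{equation}\label{eq:main}
\sum_{t=1}^T\big(f_t(u_t)-f_t(u)\big)\le\frac d{2\alpha}\ln\Big(1+\frac{B^2T}{d^2}\Big)+\frac{Kd}\alpha\Big(120+26\ln_+\frac BK\Big).
\end{equation}
In case (a), we have $\cC'=\cC$, $B\le K_1$ and $B/K_2\le\alpha$. This gives both values of $E$.

In case (b), let $w\in\cC$ and take $u=(1-\varepsilon)w$. The function $e^{-\alpha f_t}$ is concave and positive and $0\in\cC$, so $e^{-\alpha f_t(u)}\ge(1-\varepsilon)e^{-\alpha f_t(w)}$. Hence
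\[
\sum_{t=1}^T\big(f_t(u)-f_t(w)\big)\le\frac T\alpha\ln\Big(1+\frac1T\Big)\le\frac1\alpha.
\]
Replacing $B$ by $\alpha$ in the first logarithm of \eqref{eq:main} costs at most $\frac d\alpha\ln(3\kappa)$. For the first tuning, $K_1/\alpha=\max\{\alpha^{-1},1+\chi\}$ and $B/K_1\le2\kappa$. For the second, $L\le2\alpha\kappa$, so both $K_2/d$ and $\ln_+(B/K_2)$ are $O(\ln((2+\alpha)\kappa))$. This gives both values of $E$.

Apart from the subroutine and the oracle calls, a round takes $O(d)$ operations. The bisection makes at most $\lceil\log_2(2\kappa/\varepsilon)\rceil$ calls. The claims on time and memory now follow from Theorem~\ref{thm:core}.
\end{proof}

With $K=K_1$, and with $\chi=1$ and $\kappa=\sqrt d$ in case (b), Theorem~\ref{thm:main} implies the regret and complexity bounds in both parts of \cite[Theorem 9]{MG23}. The following bound, proved in Appendix~\ref{app:lower}, shows that its leading term is the best possible.

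\begin{proposition}[Lower bound]\label{prop:lower}
Let $\alpha>0$, $\cB(1/\kappa)\subseteq\cC\subseteq\cB(1)$ and $T\ge d$. For every algorithm, even one that is randomized and sees the past losses in full, there is a sequence of $\alpha$-exp-concave losses with gradients of norm at most $1$ such that
\[
\mathbb E[\Reg_T]\ge\frac d{2\alpha}\ln\frac{\alpha^2T}{9(1+\alpha)^2\kappa^2d^2}.
\]
\end{proposition}

\begin{remark}[Optimality]
The proof works equally well around any interior point of $\cC$, so $d/(2\alpha)$ is the optimal coefficient on every convex body. Now let $\cC=\cB(1)$ and $\alpha\le1$, and write $z=\alpha^2T/d^2$. The minimax regret is nonnegative, so by Proposition~\ref{prop:lower} it is at least $\frac d{2\alpha}\ln_+\frac z{36}\ge\frac d{2\alpha}\ln\frac{1+z}{37}$. For all $d$ and $T$, both the minimax regret and the worst-case regret of our algorithm with $K=K_1$ therefore lie between
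\[
\frac d{2\alpha}\ln(1+z)-\frac{2d}\alpha\qquad\text{and}\qquad\frac d{2\alpha}\ln(1+z)+\frac{240d}\alpha.
\]
\end{remark}

\subsection{Application to Portfolio Selection}
With $n\ge2$ assets, the learner picks $u_t$ in the probability simplex, sees a vector of returns $c_t$, and loses $-\ln\ip{c_t}{u_t}$. The minimax regret is $\frac{n-1}2\ln T+O(1)$, and it is attained by the universal portfolio with a Dirichlet$(\frac12,\dots,\frac12)$ prior \cite{CO96,OC98}. That result places no condition on the returns. When their ratios are bounded, we obtain the same leading term with quadratic time and memory.

\begin{corollary}
Suppose that $c_t\in[1,\Gamma]^n$ for all $t$, with $\Gamma$ known. There is a deterministic algorithm with $O(n^2)$ memory and $O(n^2)$ operations per round whose regret is at most
\[
\frac{n-1}2\ln T+O\big(n^2\ln^2(n\Gamma)\big)\qquad\text{for all }T\ge1.
\]
\end{corollary}

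\begin{proof}
Centered at its barycenter, the simplex lies in the unit ball of a subspace of dimension $d=n-1$. Changing coordinates and projecting onto the simplex take $O(n^2)$ operations. The losses are $1$-exp-concave, and their gradients have norm at most $G=\Gamma\sqrt n$. After division by $G$, they satisfy Assumption~\ref{ass:loss} with $\alpha=G$. Apply Theorem~\ref{thm:main}(a) with $K=K_2$, multiply by $G$, and use $\ln(1+G^2T/d^2)\le\ln T+\ln(1+G^2)$.
\end{proof}

\section{Discussion}\label{sec:disc}
The minimax coefficient of $\ln T$ in OXO can be attained with the per-round time and the memory of a rank-one matrix update. Our additive constants are large and we have not optimized them, so the bound improves numerically on that of Normalized ONS only at long horizons. The algorithm also needs to know $\alpha$, and we have analyzed it in exact arithmetic.

The main open question concerns the additive term when $\alpha$ is large. We obtain $O(\frac d\alpha\min\{\alpha,d\ln^2\alpha\})$ for $\alpha\ge2$. We do not know whether $\frac d\alpha$ times a polylogarithmic factor is possible with $O(d^2)$ memory and $O(d^2)$ operations in every round.

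\begin{thebibliography}{WZZ26}\small
\bibitem[BZZ26]{BZZ26} H.~Bai, Y.~Zhang, and L.~Zhang. Online Newton Step without Mahalanobis projections. arXiv:2612.36679, 2026.
\bibitem[CB90]{CB90} B.~Clarke and A.~Barron. Information-theoretic asymptotics of Bayes methods. \emph{IEEE Trans.\ Inf.\ Theory}, 1990.
\bibitem[CO96]{CO96} T.~Cover and E.~Ordentlich. Universal portfolios with side information. \emph{IEEE Trans.\ Inf.\ Theory}, 1996.
\bibitem[CO18]{CO18} A.~Cutkosky and F.~Orabona. Black-box reductions for parameter-free online learning in Banach spaces. \emph{COLT}, 2018.
\bibitem[Cut19]{Cut19} A.~Cutkosky. Artificial constraints and hints for unbounded online learning. \emph{COLT}, 2019.
\bibitem[Cut20]{Cut20} A.~Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. \emph{ICML}, 2020.
\bibitem[CVA20]{CVA20} A.~Carpentier, C.~Vernade, and Y.~Abbasi-Yadkori. The elliptical potential lemma revisited. arXiv preprint, 2020.
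\bibitem[HAK07]{HAK07} E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 2007.
\bibitem[KV02]{KV02} A.~Kalai and S.~Vempala. Efficient algorithms for universal portfolios. \emph{JMLR}, 2002.
\bibitem[LWZ18]{LWZ18} H.~Luo, C.-Y.~Wei, and K.~Zheng. Efficient online portfolio with logarithmic regret. \emph{NeurIPS}, 2018.
\bibitem[MG23]{MG23} Z.~Mhammedi and K.~Gatmiry. Quasi-Newton steps for efficient online exp-concave optimization. \emph{COLT}, 2023. arXiv:2211.01357.
\bibitem[Mha22]{Mha22} Z.~Mhammedi. Efficient projection-free online convex optimization with membership oracle. \emph{COLT}, 2022.
\bibitem[Mha25]{Mha25} Z.~Mhammedi. Online convex optimization with a separation oracle. \emph{COLT}, 2025.
\bibitem[OC98]{OC98} E.~Ordentlich and T.~Cover. The cost of achieving the best portfolio in hindsight. \emph{Math.\ Oper.\ Res.}, 1998.
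\bibitem[OPS26]{Port26} Online portfolio selection with regret $O(d\log T)$ in memory and time per round independent of $T$. arXiv:2612.38058, 2026.
\bibitem[Ris84]{Ris84} J.~Rissanen. Universal coding, information, prediction, and estimation. \emph{IEEE Trans.\ Inf.\ Theory}, 1984.
\bibitem[WZZ26]{WZZ26} Y.-H.~Wang, P.~Zhao, and Z.-H.~Zhou. A simple, optimal and efficient algorithm for online exp-concave optimization. \emph{COLT}, 2026. arXiv:2512.23190.
\bibitem[ZAK22]{ZAK22} J.~Zimmert, N.~Agarwal, and S.~Kale. Pushing the efficiency-regret Pareto frontier for online learning of portfolios and quantum states. \emph{COLT}, 2022.
\end{thebibliography}

\appendix
\section*{Appendices}

\section{Proofs of Section~\ref{sec:core}}\label{app:core}

\subsection{Helper Lemmas}
The first lemma says that the tangent lines of our quadratic bound lie above the logarithm everywhere, provided that they are taken at a point $s\le\delta$.

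\begin{lemma}\label{lem:tangent}
Let $\delta\ge0$, $w=1/(1+\delta)$, $r>-1$ and $s\in\reals$. If $\min\{r,s\}\le\delta$, then
\[
\ln(1+r)\le r-wsr+ws^2/2.
\]
\end{lemma}

\begin{proof}
Suppose first that $s\le\delta$, and let $z=ws\le1-w$. Applying $\ln a\le a-1$ to $a=(1+r)(1-z)$ gives
\[
\ln(1+r)\le r-zr-z-\ln(1-z)=r-zr+\int_0^z\frac{y}{1-y}\,dy\le r-zr+\frac{z^2}{2w}.
\]
The last step uses $1-y\ge w$ for all $y$ between $0$ and $z$. This is the claim.

If instead $r\le\delta$, the first case with $s=r$ gives $\ln(1+r)\le r-wr^2/2$. Adding $w(r-s)^2/2\ge0$ to the right-hand side gives the claim.
\end{proof}

For the second lemma, fix $\Lambda>0$. For $\gamma\in(0,1]$ and a matrix $X\succ0$ with eigenvalues $\lambda_1,\dots,\lambda_d$, let
\[
\Phi_\gamma(X):=\sum_{i=1}^d\ln\big(1+(\Lambda/\lambda_i)^\gamma\big)\ge0.
\]

\begin{lemma}\label{lem:trace}
We have $\Phi_\gamma(X/4)\le\Phi_\gamma(X)+\gamma d\ln4$. Further, let $c\ge0$, $\|g\|\le B$, $X^+=X+cgg^\top$ and $p=g^\top(X^+)^{-1}g$. Then
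\[
\Phi_\gamma(X)-\Phi_\gamma(X^+)\ge\frac{\gamma cp}4\min\Big\{1,\Big(\frac{\Lambda p}{2B^2}\Big)^\gamma\Big\}.
\]
\end{lemma}

\begin{proof}
The first claim follows from $1+4^\gamma a\le4^\gamma(1+a)$ for $a\ge0$. For the second, we may assume $g\ne0$. Let $\phi(a)=\ln(1+(\Lambda/a)^\gamma)$. Then
\[
-\phi'(a)=\frac{\gamma}{a\,(1+(a/\Lambda)^\gamma)}\ge\frac\gamma{2a}\min\{1,(\Lambda/a)^\gamma\}.
\]
Since $-\phi'$ is decreasing, $\phi$ is convex. Let $(b_i)$ be an orthonormal eigenbasis of $X^+$ with eigenvalues $(a_i)$, and let $z_i=\ip{g}{b_i}^2$. By Jensen's inequality and then by convexity,
\[
\Phi_\gamma(X)=\sum_ib_i^\top\phi(X)b_i\ge\sum_i\phi(b_i^\top Xb_i)=\sum_i\phi(a_i-cz_i)\ge\Phi_\gamma(X^+)-c\sum_iz_i\phi'(a_i).
\]
We have $\sum_iz_i/a_i=p$ and $\sum_iz_i\le B^2$. The indices with $a_i>2B^2/p$ thus contribute at most $p/2$ to the first of these sums. The remaining indices contribute at least $p/2$, and they satisfy $\Lambda/a_i\ge\Lambda p/(2B^2)$. Keeping only these indices in the last display proves the claim.
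\end{proof}

\subsection{Proof of Lemma~\ref{lem:stab}}
\begin{proof}
We have $\mu_t=\beta_t\delta_t/(1+\delta_t)\in[0,\beta_t]$, so the matrix inequalities follow by induction. The bound $R_t(x_t)\le\rho^2$ is enforced by the test in the algorithm, because $R_t(x_t)=0$ at $t=1$ and after a reset.

Since $A_t^+\succeq\beta_tg_tg_t^\top$, we have $q_t\le1/\beta_t\le3K\le\rho^2/4$. Also $R_t^+(x_t)=R_t(x_t)$. By \eqref{eq:tri} and $M_t^+\preceq A_t^+$,
\[
\sqrt{R_t^+(x_{t+1})}\le\sqrt{R_t^+(x_t)}+\|x_{t+1}-x_t\|_{A_t^+}\le\rho+\sqrt{q_t}\le\frac{3\rho}2.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}
\begin{proof}
By convexity, $V_1\le P_1(u)=Kd\|u\|^2\le Kd$. For any $t$, the minimizer $\bar y$ of $P_t$ satisfies
\[
R_t(\bar y)\le2P_t(\bar y)\le2P_t(x_t)=R_t(x_t)\le\rho^2.
\]
Thus $\bar y\in U_t$, and $V_t\ge P_t(\bar y)\ge0$.

Now fix $t\in[T]$. Let $w=\beta_t+\mu_t=1/(1+\delta_t)$ and $r=\ip{g_t}{x_t-u}$. We have $r>-1$, because $g_t$ equals $h_t$ times a factor in $(0,1]$. Expanding $\|y-x_t+(A_t^+)^{-1}g_t\|_{A_t^+}^2$ shows that, for all $y$,
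\[
P_t^+(y)=P_t(y)-\ip{g_t}{x_t-y}+\frac w2\ip{g_t}{x_t-y}^2+\frac{q_t}2.
\]
Let $y\in U_t^+\subseteq U_t$ attain the maximum in $V_t^+$, and put $s=\ip{g_t}{x_t-y}$. We take the tangent planes of both sides at $y$ and evaluate them at $u$. This gives
\[
V_t^+\le V_t-\big(r-wsr+ws^2/2\big)+q_t/2.
\]
By Lemma~\ref{lem:tangent}, it remains to check that $\min\{r,s\}\le\delta_t$.

By \eqref{eq:tri} and Lemma~\ref{lem:stab}, $\|x_t-y\|_{M_t}\le\rho+3\rho$, and so $s\le4\rho\|g_t\|_{M_t^{-1}}$. If $W_t\le K$, or if the round is clipped, this upper bound equals $\delta_t$. In the only remaining case we have $L\le K<W_t$, and then $r\le L\le K=\delta_t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reset}}
\begin{proof}
Without a reset there is nothing to prove. Suppose that round $t$ ends with one, and write $x=x_{t+1}$ and $N=A_t^++M_t^+$. Then $P_t^+$ has Hessian $N$, and $P_{t+1}(y)=\frac18\|y-x\|_N^2$.

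We first compare these two quadratics. Fix any $y$ and let $a=\|y-x\|_{M_t^+}$. Since $M_t^+\preceq A_t^+$,
\[
2P_t^+(y)-2P_{t+1}(y)=\tfrac34\|y-x\|_{A_t^+}^2-\tfrac14a^2+R_t^+(y)\ge\tfrac12a^2+R_t^+(y).
\]
The reset condition, \eqref{eq:tri} and the Cauchy--Schwarz inequality give
\[
\rho^2<R_t^+(x)\le\Big(a+\sqrt{R_t^+(y)}\Big)^2\le3\big(\tfrac12a^2+R_t^+(y)\big).
\]
Therefore
\begin{equation}\label{eq:gap}
P_t^+(y)\ge P_{t+1}(y)+\rho^2/6\qquad\text{for all }y\in\reals^d.
\end{equation}

Next we show that every gradient of $P_{t+1}$ on $U_{t+1}$ is also a gradient of $P_t^+$ on $U_t^+$. Let $\bar y$ minimize $P_t^+$. By Lemma~\ref{lem:stab},
\[
R_t^+(\bar y)\le2P_t^+(\bar y)\le2P_t^+(x)=R_t^+(x)\le9\rho^2/4.
\]
Given $z\in U_{t+1}$, set $y=\bar y+(z-x)/4$. We have $\|z-x\|_{M_t^+}=2\sqrt{R_{t+1}(z)}\le6\rho$. So \eqref{eq:tri} gives $\sqrt{R_t^+(y)}\le\frac32\rho+\frac64\rho=3\rho$, that is, $y\in U_t^+$. Moreover,
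\[
p:=\nabla P_t^+(y)=N(z-x)/4=\nabla P_{t+1}(z).
\]
By \eqref{eq:gap} and the convexity of $P_{t+1}$,
\[
V_t^+\ge P_t^+(y)+\ip{p}{u-y}\ge\frac{\rho^2}6+P_{t+1}(y)+\ip{p}{u-y}\ge\frac{\rho^2}6+P_{t+1}(z)+\ip{p}{u-z}.
\]
Maximizing over $z\in U_{t+1}$ and using $\rho^2/6=20Kd$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:excess}}
\begin{proof}
Set $\tau=K^2/(32\rho^2)$, and use the potentials $\Phi_\gamma$ with $\Lambda=2B^2/\tau$. For $t\in[T]$, write $\xi_t=\delta_t/K\in[0,1]$ and
\[
\Delta_t^A=\Phi_{1/4}(A_t)-\Phi_{1/4}(A_t^+),\qquad\Delta_t^M=\Phi_1(M_t)-\Phi_1(M_t^+).
\]

\emph{The decrease of the potentials.} Lemma~\ref{lem:trace} with $\gamma=1/4$ gives
\begin{equation}\label{eq:DA}
\Delta_t^A\ge\frac{\beta_tq_t}{16}\min\{1,(q_t/\tau)^{1/4}\}.
\end{equation}
Let $m=g_t^\top M_t^{-1}g_t$ and $m_0=\delta_t^2/(16\rho^2)$. Whether or not the round is clipped, $m\ge m_0$. Also $\mu_tm_0\le K/(16\rho^2)\le1$, since $\mu_t\delta_t\le1$. By the Sherman--Morrison formula,
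\[
g_t^\top(M_t^+)^{-1}g_t=\frac m{1+\mu_tm}\ge\frac{m_0}{1+\mu_tm_0}\ge\frac{m_0}2=\xi_t^2\tau.
\]
Moreover, $\mu_t=\beta_t\delta_t/(1+\delta_t)\ge\beta_t\xi_t/2$, because $1+\delta_t\le2K$. Lemma~\ref{lem:trace} with $\gamma=1$ now gives
\begin{equation}\label{eq:DM}
\Delta_t^M\ge\frac{\mu_t}4\cdot\xi_t^2\tau\cdot\xi_t^2\ge\frac{\beta_t\xi_t^5\tau}8.
\end{equation}

\emph{The curvature term.} If $q_t\ge\xi_t^4\tau$, then \eqref{eq:DA} gives $\xi_t\beta_tq_t\le16\Delta_t^A$. Otherwise \eqref{eq:DM} gives $\xi_t\beta_tq_t\le8\Delta_t^M$. Both decrements are nonnegative, so in either case
\[
\delta_t\beta_tq_t\le K\big(16\Delta_t^A+8\Delta_t^M\big).
\]

\emph{The clipping term.} The difference of logarithms in $e_t$ vanishes unless round $t$ is clipped. In a clipped round it is at most $0$ if $\ip{h_t}{x_t-u}<0$, and at most $\ln(1+L)$ otherwise. Such a round has $K<L$, so $K\ge10^5d\ln(1+L)$ by hypothesis. It also has $\xi_t=1$ and $\beta_t\ge1/(3K)$, so \eqref{eq:DM} gives
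\[
\Delta_t^M\ge\frac{\tau}{24K}=\frac1{92160\,d}.
\]
Hence $\ln(1+L)\le K\Delta_t^M$ in a clipped round. We conclude that $e_t\le K(16\Delta_t^A+9\Delta_t^M)$ in every round.

\emph{Summation.} Let $\Psi_t=16\Phi_{1/4}(A_t)+9\Phi_1(M_t)\ge0$. By Lemma~\ref{lem:trace}, a reset increases this potential by at most $(4+9)d\ln4$. Telescoping gives
\[
\sum_{t=1}^Te_t\le K\big(\Psi_1+13kd\ln4\big).
\]
Finally, $\Lambda/(Kd)=7680(B/K)^2$, and so
\[
\frac{\Psi_1}d\le16\ln\big(1+7680^{1/4}\big)+9\ln7681+(8+18)\ln_+\frac BK\le118+26\ln_+\frac BK.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:core}}
\begin{proof}
The matrix determinant lemma gives $\det A_t/\det A_t^+=1-\beta_tq_t$. Hence $\beta_tq_t\le\ln\det A_t^+-\ln\det A_t$. A reset lowers the log-determinant by $d\ln4$, and $A_{T+1}\preceq Kd\,I+\sum_{t=1}^Th_th_t^\top$. Therefore
\[
\sum_{t=1}^T\beta_tq_t\le\ln\det\Big(I+\frac1{Kd}\sum_{t=1}^Th_th_t^\top\Big)+kd\ln4.
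\]
Insert this and Lemma~\ref{lem:excess} into \eqref{eq:decomp}. Since $K\ge1$, the coefficient of $k$ is
\[
\big(\tfrac12+13K\big)d\ln4-20Kd\le(13.5\ln4-20)Kd<0.
\]
Dropping this term gives the regret bound. The bounds on time and memory were established in Section~\ref{sec:core}.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
\begin{proof}
We bound the regret below by a mutual information, as is standard in universal coding. Let $\eta=\alpha/(1+\alpha)$, and let $i_t$ cycle through the $d$ coordinates. For signs $y_t\in\{-1,1\}$, define
\[
f_t(u)=-\frac1\alpha\ln\big(1+\eta y_tu(i_t)\big),
\]
where $u(i)$ is the $i$th coordinate of $u$. These losses are $\alpha$-exp-concave. On $\cB(1)$ their gradients have norm at most $\eta/(\alpha(1-\eta))=1$.

Draw $\theta$ uniformly from the cube $[-a,a]^d\subseteq\cC$, where $a=1/(\kappa\sqrt d)$. Given $\theta$, draw $y=(y_1,\dots,y_T)$ from the distribution
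\[
p_\theta(y)=\prod_{t=1}^T\frac{1+\eta y_t\theta(i_t)}2.
\]
Fix the internal randomness of the algorithm. Then $u_t$ is a function of $y_1,\dots,y_{t-1}$, so $Q(y)=\prod_t\frac12(1+\eta y_tu_t(i_t))$ is also a probability distribution. Writing $\bar p$ for the marginal law of $y$, we get
\[
\alpha\,\mathbb E[\Reg_T]\ge\mathbb E\ln\frac{p_\theta(y)}{Q(y)}=I(\theta;y)+\mathrm{KL}(\bar p\,\|\,Q)\ge I(\theta;y).
\]

Each coordinate is used at least $\lfloor T/d\rfloor\ge T/(2d)$ times. Let $\hat\theta(i)$ be the average of $y_t/\eta$ over the rounds with $i_t=i$. This estimator is unbiased, and its mean squared error is at most $2d/(\eta^2T)$. Differential entropy $\mathsf H$ is subadditive and is not increased by conditioning, and the Gaussian maximizes it for a given variance. Thus
\[
I(\theta;y)\ge\mathsf H(\theta)-\sum_{i=1}^d\mathsf H\big(\theta(i)-\hat\theta(i)\big)\ge d\ln(2a)-\frac d2\ln\frac{4\pi ed}{\eta^2T}=\frac d2\ln\frac{\eta^2T}{\pi e\kappa^2d^2}.
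\]
Now average over the randomness of the algorithm and use $\pi e<9$. Some fixed sequence $y$ has expected regret at least this average.
\end{proof}

\end{document}
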